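# The Capacity Region of the $K$-user Dispersive Nonlinear Optical WDM Channel at High SNR and Weak Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kerr effect turns a wavelength division multiplexed (WDM) link into an interference channel with memory. Existing outer bounds for its perturbative models constrain one user at a time, so they do not show what the users cost each other. In this paper, we determine the entire capacity region under peak power constraints, up to a gap that vanishes when the signal-to-noise ratios grow at comparable rates and the second-order nonlinear distortion becomes negligible against the noise. This regime contains the conventional optimum launch power. The result holds for any number of users and any first-order model with summable coefficients, and it extends to the single-span nonlinear Schrödinger equation with matched-filter receivers. The limiting region is single-letter in the absence of memory. Otherwise it is given by finite-block expressions with an explicit two-sided error. For the two-pulse cross-phase modulation model, we also bound this region from both sides by explicit formulas in the users' intensity spectra. The gap between these formulas is at most doubly logarithmic in the worst-case interference-to-noise ratio, whatever the memory and the number of users.

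## I. Introduction

The users of a WDM system occupy different frequency bands, but they are coupled through the intensity-dependent refractive index of the fiber. The main coupling is cross-phase modulation (XPM), and dispersion spreads it over many symbols. When the resulting nonlinear interference (NLI) is modeled as Gaussian noise, the achievable rate peaks at a finite launch power [1], [2]. This peak, the nonlinear Shannon limit, is a lower bound tied to particular transmitters and receivers [3]. The general upper bound for the nonlinear Schrödinger equation (NLSE) is that of the linear channel [4]. Moreover, the capacity of one user depends strongly on what the others are assumed to do [5], so the natural object of study is the capacity region.

Taghavi, Papen and Siegel [6] showed that weak nonlinearity causes a negligible loss when the receivers cooperate. Ghozlan and Kramer [7] obtained full high-power pre-logs for phase-rotation models by interference focusing. Our starting point is the work of Ramachandran, Liga, Barreiro and Alvarado [8], who studied a dispersive perturbative model with $K$ non-cooperating users and peak power constraints. They gave a cuboidal outer bound, and an inner bound in which the users take turns while the interferers keep a constant amplitude. Average power constraints are treated in [9]. These bounds locate the single-user capacities but leave the trade-off between users open.

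The capacity region of a memoryless interference channel has a multi-letter description, but truncating it yields only inner bounds [10, Ch. 6]. For weak linear Gaussian interference, treating interference as noise (TIN) can achieve the sum capacity [10, Ch. 6], and it achieves the region to within $\log(3K)$ under the conditions of [11]. A sum-capacity guarantee for finite-alphabet channels close to a product channel appears in [12]. None of these results covers signal-dependent interference with memory.

The contributions of this paper are as follows.

1. We determine the capacity region of the full first-order model, up to a gap that vanishes at high signal-to-noise ratio (SNR) when second-order distortion is negligible (Theorem 1). In that regime, the same description holds for the single-span NLSE with matched filters and for a multi-span first-order model with signal-noise interaction (Corollary 1).
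2. For the model of [8] and its energy-preserving version, we give spectral outer and inner bounds on the limiting region (Theorems 2 and 3). Their gap is at most doubly logarithmic in the interference strength.
3. For these two models, under a mild coupling condition and within the same weakly nonlinear setting, we deduce that the low-noise sum capacity is flat up to $o(1)$ well beyond the optimum launch power (Corollary 2).

Two borrowed tools are central. One is the Wasserstein continuity of entropy, which Polyanskiy and Wu [13] brought to interference channels. The other is the inequality of Anantharam, Jog and Nair [14].

*Notation convention:* Logarithms are natural and $\jmath=\sqrt{-1}$. The symbol of user $k$ at time $i$ is $X_k[i]$, a block of such symbols is $X_k$, and $X$ collects all users. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The Lambert function $W$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$. The relation $a\ll b$ means $a/b\to0$.

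*Paper Organization:* Sec. II presents the models and tools, Sec. III states the results, and Sec. IV concludes. The proofs are in the appendices.

## II. Preliminaries

### A. System Model

We measure time in symbol periods and consider one polarization. On a span of length $L$, the loss-normalized field satisfies

$$
\partial_zE=\tfrac{\jmath}{2}\beta_2\,\partial_t^2E-\jmath\gamma e^{-\alpha z}|E|^2E,\qquad E(0,t)=\sum_{k=1}^K\sum_{i=1}^n\sqrt{P_k}\,X_k[i]\,q_k(t-i).\tag{1}
$$

The peak power constraint is $|X_k[i]|\le1$. The pulses $q_k(\cdot-i)$ are orthonormal and band-limited, with $q_k(t)=O(t^{-2})$. Root-raised-cosine pulses with positive roll-off on disjoint bands are an example.

White Gaussian noise is added at $z=L$. Receiver $k$ compensates dispersion, projects onto $q_k(\cdot-i)$ and divides by $\sqrt{P_k}$ to obtain $Y_k[i]$. Its noise samples $N_k[i]$ are i.i.d. circularly symmetric with variance $1/\rho_k$, where $\rho_k=P_k/(2\sigma_k^2)$.

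### B. Channel Model

Inputs outside $\{1,\dots,n\}$ are zero. The *first-order model* (see, e.g., [15]) is

$$
Y_k=X_k+F_k(X)+N_k,\qquad F_k(X)[i]=\sum_{a,b,c=1}^K\ \sum_{p,l,m\in\mathbb Z}S_{k,a,b,c}^{p,l,m}\,X_a[i-p]\,X_b[i-l]\,X_c^*[i-m].\tag{2}
$$

We allow arbitrary absolutely summable complex coefficients. Thus self-phase modulation, four-wave mixing and all pulse collisions may be present.

The *two-pulse model* of [8] is the special case

$$
Y_k[i]=X_k[i]\,(1+\jmath\Theta_k[i])+N_k[i],\qquad\Theta_k[i]=\sum_{w\ne k}\sum_mP_w\,c_{k,w}^m\,|X_w[i-m]|^2,\tag{3}
$$

with real $c_{k,w}^m$. Since (3) does not preserve energy, we also consider the *phase model*

$$
Y_k[i]=X_k[i]\,e^{\jmath\Theta_k[i]}+N_k[i].\tag{4}
$$

For (4), the function $F_k$ and all quantities derived from it are those of (3).

Let $\phi_k(d)$ be the sum of $|S_{k,a,b,c}^{p,l,m}|$ over all terms of $F_k$ with $\max(|p|,|l|,|m|)\ge d$, and let $\phi_k=\phi_k(0)$. Define

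$$
\phi=\max_k\phi_k,\quad\rho=\min_k\rho_k,\quad\nu=\max_k\phi_k\sqrt{\rho_k},\quad\eta_\ell^2=\max_k\frac{8\rho_k}{\ell}\sum_{d=1}^\ell\phi_k(d)^2 .
$$

Here $\phi$ bounds the nonlinear phase shift, and $\nu^2$ bounds the NLI-to-noise ratio. We always have $\eta_\ell\to0$ as $\ell\to\infty$. If all lags are at most $M$ in absolute value, then $\eta_\ell^2\le8\nu^2M/\ell$.

### C. Information-theoretic Preliminaries

The messages are independent, and decoder $k$ observes only $Y_k$. The capacity region $\mathcal C_K$ is the closure of the set of rate tuples achievable with vanishing average error probability.

We extend all regions downward in $\mathbb R^K$: with each point, a region contains all componentwise smaller points. We write $d(\mathcal A,\mathcal B)\le\epsilon$ if $\mathcal A\subseteq\mathcal B+\epsilon\mathbf 1$ and $\mathcal B\subseteq\mathcal A+\epsilon\mathbf 1$. Thus $\epsilon$ is a gap per user.

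We use three known results, for random vectors with finite second moments.

**Fact 1.** Let $Z$ be independent of $(U,V)$, with a bounded $C^1$ density $f$ and finite Fisher information $J(Z)=\int\|\nabla f\|^2/f$. Then

$$
|h(U+Z)-h(V+Z)|\le\sqrt{J(Z)\,\mathbb E\|U-V\|^2}.
$$

This combines the Otto–Villani HWI inequality, in the form $h(V')-h(U')\le\sqrt{J(U')\,\mathbb E\|U'-V'\|^2}$ [16, Ch. 20], with $J(U+Z)\le J(Z)$.

**Fact 2** ([17, Thm. 1.7]). If $T$ is a 1-Lipschitz map of a Euclidean space to itself and $N$ is white Gaussian and independent of $U$, then $h(T(U)+N)\le h(U+N)$. By Kirszbraun's extension theorem, $T$ need only be defined on the support of $U$.

**Fact 3** ([14], in the form of [18, Prop. 7]). Let $\xi=(\xi_1,\dots,\xi_r)$ consist of independent real vectors with finite entropies. Let $B_j$ be matrices with $B_jB_j^{\mathsf T}=I$, and let $d_j,c_i>0$. Suppose that the $i$-th diagonal block of $\sum_jd_jB_j^{\mathsf T}B_j$ is $c_iI$ for every $i$. Then

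$$
\sum_ic_i\,\tilde h(\xi_i)\le\sum_jd_j\,\tilde h(B_j\xi),\qquad\text{where }\tilde h(U)=h(U)-\tfrac12\dim(U)\log(2\pi e).
$$

## III. Main Results

### A. Capacity Region up to a Vanishing Gap

The first lemma compares channels whose outputs differ by less than the noise.

**Lemma 1.** *Consider a block-memoryless channel $Y_k=V_k+N_k$ and a channel $Y_k'=V_k'+N_k$ with the same inputs. The vectors $V_k,V_k'$ may be random, with finite second moments. The noise $N_k$ is white Gaussian with variance $1/\varrho_k$ and is independent of $(X,V_k,V_k')$. Suppose that*

$$
\varrho_k\|V_k-V_k'\|^2\le nD_n
$$

*for all $k$, all multiples $n$ of the block length and all inputs, where $D_n$ does not depend on the inputs and $D_n\to\delta^2$ in $L^1$. Then the two capacity regions are within $4\delta+2\delta^2$ of each other.*

*Proof.* See Appendix A.

**Definition 1.** Fix $\ell\ge1$ and read the time indices in $F_k$ modulo $\ell$. For independent blocks $X_1,\dots,X_K\in\mathbb C^\ell$ with finite entropies and $|X_k[i]|\le1$, put

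$$
r_k=\frac{h(X_k)-h(F_k(X)+N_k\mid X_k)}{\ell}=\log\frac{\rho_k}{e}-\frac{\ell\log\pi-h(X_k)}{\ell}-\frac{I(X;F_k(X)+N_k\mid X_k)}{\ell}.\tag{5}
$$

The region $\mathcal R_\ell$ is the closed convex hull of all tuples $R$ with $R\le r$ for some such inputs.

The first term on the right of (5) is the high-SNR capacity of the linear peak-limited channel. The second is what user $k$ pays for departing from the uniform input. The third is the information that the other users leak into receiver $k$.

**Theorem 1.** *Let $K$ be arbitrary and $\rho\ge1$.*

*(i) The regions $\mathcal R_\ell$ converge to a region $\mathcal R$, and $d(\mathcal R_\ell,\mathcal R)\le4\eta_\ell+2\eta_\ell^2$. In particular, $\mathcal R=\mathcal R_1$ if the channel has no memory.*

*(ii) For the first-order model (2) with $\phi\le1/6$,*

$$
d(\mathcal C_K,\mathcal R)\le17\,(1+\nu)\,\rho^{-1/4}.
$$

*(iii) For the phase model (4) with $\phi\le\pi$,*

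$$
d(\mathcal C_K,\mathcal R)\le17\,(1+\nu)^{1/2}\rho^{-1/4}+\phi^2/10.
$$

*Proof.* See Appendix B.

Suppose that the SNRs grow with bounded ratios. The gap in (ii) then vanishes when $\phi^2\sqrt\rho\to0$. This says that the second-order term omitted from (2) is negligible against the noise. The gap in (iii) vanishes under the weaker condition $\phi\to0$. In both cases the NLI may be arbitrarily stronger than the noise.

*Remark 1.* Up to these gaps, $\mathcal R$ is achieved by i.i.d. input blocks, time sharing, and decoders that ignore the other codebooks. Decoding or aligning interference therefore gains at most a vanishing amount anywhere on the boundary. These decoders use the true conditional law of the NLI, unlike the Gaussian TIN baseline of [8]. Also, since $r_k\le\log(\rho_k/e)$, the strip between the two single-user bounds of [8] is asymptotically not achievable in this regime.

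**Corollary 1.** *Fix $K$, the link, and the ratios $P_k/P$ and $\sigma_k/\sigma$. Let $\sigma\to0$ with $\sigma^2\ll P\ll\sigma^{2/5}$. Then*

$$
d(\mathcal C_K,\mathcal R)=O\big(\rho^{-1/4}+P\rho^{1/4}\big)\to0
$$

*for each of the following channels.*

*(a) The NLSE system of Sec. II-A, with $\mathcal R$ computed from its first-order coefficients.*

*(b) A cascade of a fixed number $N_s$ of stages of the form (2), each acting on the noisy output of the previous one, with coefficients proportional to $P$ and independent noises of variance $1/(N_s\rho_k)$. Here $\mathcal R$ is computed from the coefficients summed over the stages.*

*Proof.* See Appendix C.

The conventional optimum launch power is of order $\sigma^{2/3}$, which lies inside this range. Part (b) addresses, in the perturbative regime, the multi-span question raised in [8].

### B. Capacity Region Outer Bounds

The remaining results concern models (3) and (4), which share the region $\mathcal R$. Put $\hat c_{k,w}(\omega)=\sum_mc_{k,w}^me^{-\jmath m\omega}$ and

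$$
g_{k,w}(\omega)=2\rho_kP_w^2\,|\hat c_{k,w}(\omega)|^2,\qquad g_{k,k}=0 .
$$

**Definition 2.** An *allocation* gives each user a power fraction $p_k\in(0,1]$ and an even intensity spectrum $s_k(\omega)>0$, with $\log s_k$ integrable and $2\pi e\langle s_k\rangle\le p_k^2$. The resulting XPM spectrum at receiver $k$ is $b_k=\sum_wg_{k,w}s_w$.

**Theorem 2.** *The region $\mathcal R$ is contained in the closed convex hull $\mathcal R_{\rm out}$ of the tuples that satisfy, for some allocation and all $k$,*

$$
R_k\le U_k\triangleq\log\frac{\rho_k}{e}+\frac12\big\langle\log(2\pi e\,s_k)\big\rangle-\frac12\Big\langle W\Big(\frac{p_kb_k}{e}\Big)\Big\rangle .
$$

*Proof.* See Appendix D.

The converse assumes neither stationarity nor Gaussianity of the inputs.

### C. Capacity Region Inner Bounds

**Theorem 3.** *For every allocation, $\mathcal R$ contains the tuple*

$$
L_k\triangleq\log\frac{\rho_k}{e}+\frac12\big\langle\log(2\pi e\,s_k)\big\rangle-\frac12\Big\langle\log\Big(1+\frac{p_kb_k}{2}\Big)\Big\rangle-0.22 .
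$$

*Moreover,*

$$
U_k-L_k\le0.22+\frac12\log\Big(1+\frac e2\log\Big(1+\frac{\nu^2}{23}\Big)\Big).\tag{6}
$$

*Proof.* See Appendix E.

For example, (6) is below $1.14$ nats whenever $\nu^2\le30$ dB. Theorem 1 converts both bounds into bounds on $\mathcal C_K$.

*Remark 2.* Both $U_k$ and $L_k$ are concave in $(\log p,\log s)$, and the constraints are convex in these variables. Weighted sum rates are therefore convex programs.

*Remark 3.* The constant-amplitude interferers of [8] correspond to $s_w\to0$. To protect user $k$, it suffices to take $p_w=1$ and $s_w=\min\{1/(2\pi e),\,1/(Kg_{k,w})\}$, which gives $b_k\le1$. An interferer thus needs to suppress its intensity fluctuations only where the walk-off filter is strong. Suppressing low-frequency intensity fluctuations is a known design guideline (see, e.g., [19]). Theorem 2 supplies a converse for this approach.

### D. Saturation of the Sum Capacity

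**Corollary 2.** *Fix the coefficients $c_{k,w}^m$, and let $P_k=P$ and $\sigma_k=\sigma$. Suppose that, for some permutation $k\mapsto k'$ without fixed points,*

$$
\log\chi\triangleq\frac1K\sum_k\big\langle\log|\hat c_{k,k'}|\big\rangle>-\infty .
$$

*This holds, for example, if these $K$ filters are nonzero and have finite memory. Then there is a constant $\Gamma\le\frac13\log\frac{\pi}{2e^2}<-0.516$ such that, as $\sigma\to0$,*

$$
\frac1K\max_{R\in\mathcal C_K}\sum_kR_k=\frac23\log\frac1{\chi\sigma^2}+\Gamma+o(1).
$$

*This holds for $\sigma^{2/3}\ll P\ll\sigma^{2/5}$ in model (3), and for $\sigma^{2/3}\ll P\ll1$ in model (4).*

*Proof.* See Appendix F.

On this plateau, the outer bound of [8] overestimates the sum capacity by at least $\frac13\log(P^3/\sigma^2)-O(1)$ per user, which is unbounded.

**Example 1 (Exponential walk-off).** Let $K=2$ and $c_{1,2}^m=c_{2,1}^{-m}=c_0a^m$ for $m\ge0$, with $c_0>0$, $0\le a<1$ and all other coefficients zero. Then $\chi=c_0$, and Appendix F shows that $\Gamma\ge-1.068$. The plateau is thus located to within $0.8$ bit per user, for every $a$. At a fixed total XPM strength $c_0/(1-a)$, it grows as two thirds of the logarithm of the walk-off length $1/(1-a)$.

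## IV. Conclusions

At high SNR and with negligible second-order distortion, the capacity region of the peak-limited WDM interference channel is described by the balance (5) between input entropy and leakage. For two-pulse XPM, power control and shaping of the intensity spectrum attain this region to within the gap (6).

The constants in Theorem 1 are explicit, but they are too large to be informative at practical SNRs. The NLSE result is tied to the matched-filter front end and says nothing about powers of order $\sigma^{2/5}$ or higher. Sharper finite-SNR constants, and an explicit counterpart of Theorem 2 for three- and four-pulse collisions, remain open.

## Appendix A: Proof of Lemma 1

We pad codewords with zeros so that $n$ is a multiple of the block length. The noise has $J(N_k)=4n\varrho_k$. Applying Fact 1 with and without conditioning on $X_k$ gives

$$
|I(X_k;Y_k)-I(X_k;Y_k')|\le4n\delta+o(n)
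$$

for all independent inputs. Every tuple $(\frac1nI(X_k;Y_k))_k$ is achievable on the block-memoryless channel. Fano's inequality for the primed channel therefore gives one inclusion.

For the other inclusion, Fano's inequality shows that it suffices to consider such a tuple for a fixed length $n_0$. Draw the inputs i.i.d. over segments of length $n_0$, and drop the index $k$. Let $f$ and $f'$ be the densities of $Y$ and $Y'$. For all $y$ and $\Delta$, Jensen's inequality gives

$$
\frac{f(y+\Delta)}{f(y)}=\mathbb E\Big[e^{-2\varrho\,{\rm Re}(\Delta^{\mathsf H}N)-\varrho\|\Delta\|^2}\,\Big|\,Y=y\Big]\ge e^{-2\varrho\|\Delta\|\,\mathbb E[\|N\|\mid Y=y]-\varrho\|\Delta\|^2}.
$$

Since $\sqrt{\varrho/n}\,\|N\|\to1$ in $L^1$, so does its conditional expectation. Taking $y=Y$ and $\Delta=Y'-Y$ yields, with probability tending to one,

$$
\log f(Y')\ge\log f(Y)-n(2\delta+\delta^2)-o(n).
$$

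Also $\mathbb E[f(Y')/f'(Y')]=1$. By Markov's inequality, $\log f'(Y')\ge\log f(Y')-\sqrt n$ with probability tending to one.

The same argument applies with the two channels exchanged, and with densities conditioned on $X_k$. Hence the two normalized information densities differ by at most $4\delta+2\delta^2+o(1)$ in probability. The unprimed one converges to the chosen rate by the law of large numbers. Independent random codebooks with threshold decoding then achieve the claimed rates on the primed channel. ∎

## Appendix B: Proof of Theorem 1

Split time into blocks of length $\ell$ and read the indices cyclically within each block. Let $\mathcal C^{(\ell)}$ be the capacity region of this block-memoryless channel.

At position $i$ of a block, the noiseless output changes by at most $2\phi_k(\min\{i,\ell+1-i\})$, in both (2) and (4). Lemma 1 gives

$$
d(\mathcal C_K,\mathcal C^{(\ell)})\le4\eta_\ell+2\eta_\ell^2.\tag{7}
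$$

Steps 1–4 concern the block channel.

*Step 1: Achievability for (2).* Take inputs as in Definition 1. With the other users fixed, $x_k\mapsto F_k$ is $3\phi$-Lipschitz. Hence $x_k\mapsto x_k+F_k$ is injective, with Jacobian determinant at least $(1-3\phi)^{2\ell}$. Conditioning on the noise and on the other users gives $h(Y_k)\ge h(X_k)-9\phi\ell$.

Since $h(Y_k|X_k)=h(F_k+N_k|X_k)$, we obtain $\frac1\ell I(X_k;Y_k)\ge r_k-9\phi$. Here $\phi\le\nu\rho^{-1/2}$.

*Step 2: Smoothing an arbitrary code.* Let the $X_k$ be arbitrary independent inputs of length $n$, a multiple of $\ell$. Let the $Z_k[i]$ be i.i.d., independent of everything else, with density $\frac3\pi(1-|z|^2)^2$ on the unit disc. This density has Fisher information $24$. For $t>0$, put

$$
X_k'=\frac{X_k+tZ_k}{1+t}.
$$

These inputs are independent, satisfy the peak constraint, and obey $|X_k'[i]-X_k[i]|\le2t$. We have

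$$
h(Y_k)\le h(Y_k+tZ_k)\overset{(a)}\le h(X_k+tZ_k)+\frac{5n(1+\nu)}{t\sqrt\rho}\overset{(b)}\le h(X_k')+2nt+\frac{5n(1+\nu)}{t\sqrt\rho}.\tag{8}
$$

Here (a) is Fact 1 with $J(tZ_k)=24n/t^2$ and $\mathbb E\|F_k+N_k\|^2\le n(1+\nu)^2/\rho$, and (b) is the scaling rule for entropy. Next,

$$
\begin{aligned}
h(F_k(X)+N_k|X_k)&=h(F_k(X)+N_k|X_k,Z_k)\\
&\overset{(c)}\ge h(F_k(X')+N_k|X_k,Z_k)-12n\nu t\\
&\overset{(d)}=h(F_k(X')+N_k|X_k')-12n\nu t.
\end{aligned}\tag{9}
$$

Step (c) is Fact 1 with $J(N_k)=4n\rho_k$ and $|F_k(X)[i]-F_k(X')[i]|\le6\phi_kt$. Step (d) holds because the other users are independent of $(X_k,Z_k)$.

Put $H_k=F_k(X')+N_k$ and $t=\rho^{-1/4}$. Then

$$
\frac1nI(X_k;Y_k)\le\frac{h(X_k')-h(H_k|X_k')}{n}+17(1+\nu)\rho^{-1/4}.\tag{10}
$$

*Step 3: Reduction to one block.* Let $b$ index the blocks, and let $T_b$ collect the smoothed inputs of all users before block $b$. Independence of the users gives

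$$
h(X_k')=\sum_bh(X_{k,b}'|T_b).
$$

Furthermore,

$$
h(H_k|X_k')\ge\sum_bh(H_{k,b}|H_{k,<b},X_k',T_b)=\sum_bh(H_{k,b}|X_{k,b}',T_b).
$$

For the equality, note that $H_{k,<b}$ is determined by $T_b$ and past noise. Also, given $(X_{k,b}',T_b)$, the future inputs of user $k$ are independent of the other users.

Given $T_b$, the blocks $X_{1,b}',\dots,X_{K,b}'$ are independent and have uniformly bounded densities. The variable $T_b$ is the same for every $k$. Thus the tuple of first terms on the right of (10) is dominated by an average of tuples (5), and it lies in $\mathcal R_\ell$. Fano's inequality and Step 1 now give

$$
d(\mathcal C^{(\ell)},\mathcal R_\ell)\le17(1+\nu)\rho^{-1/4}.\tag{11}
$$

*Step 4: The phase model.* Each $\Theta_k[i]$ ranges over an interval of length at most $\phi\le\pi$. On that interval,

$$
\kappa|\theta-\theta'|\le|e^{\jmath\theta}-e^{\jmath\theta'}|\le|\theta-\theta'|,\qquad\kappa=\frac{\sin(\phi/2)}{\phi/2}\ge e^{-\phi^2/20}.
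$$

Apply Fact 2 in both directions, conditionally on $X_k$. Since $h(\kappa U+N)\ge h(U+N)+2n\log\kappa$, we obtain

$$
h(F_k+N_k|X_k)-n\phi^2/10\le h(Y_k|X_k)\le h(F_k+N_k|X_k).\tag{12}
$$

Also $h(Y_k)\ge h(Y_k|\Theta_k,N_k)=h(X_k)$. Hence $\mathcal R_\ell\subseteq\mathcal C^{(\ell)}$.

For the converse, rotate every input symbol by an independent uniform phase. This leaves $h(Y_k|X_k)$ unchanged and does not decrease $h(Y_k)$. Afterwards $Y_k$ has the law of $X_k+N_k$, so (8) holds without the factor $1+\nu$. Combine this with (9), (12) and Step 3, taking $t=(1+\nu)^{-1/2}\rho^{-1/4}$. The result is

$$
d(\mathcal C^{(\ell)},\mathcal R_\ell)\le17(1+\nu)^{1/2}\rho^{-1/4}+\phi^2/10.\tag{13}
$$

*Step 5: The limit.* In (2), multiply every $\rho_k$ by $c^2$ and divide every coefficient by $c$. This preserves $\nu$ and $\eta_\ell$, and it translates every $\mathcal R_\ell$ by $(2\log c)\mathbf 1$. Apply (7) and (11) for two block lengths and let $c\to\infty$. This gives

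$$
d(\mathcal R_\ell,\mathcal R_{\ell'})\le4\eta_\ell+2\eta_\ell^2+4\eta_{\ell'}+2\eta_{\ell'}^2.
$$

Closed sets are complete under the Hausdorff distance, which proves (i). Letting $\ell\to\infty$ in (7), (11) and (13) proves (ii) and (iii). ∎

## Appendix C: Proof of Corollary 1

In both cases $\phi=O(P)$ and $\nu=O(P\sqrt\rho)$. We show that the output differs from that of (2) by $\delta=O(P^2\sqrt\rho+P)$, in the sense of Lemma 1. That lemma then applies to the block channel with $\delta+\eta_\ell$. The claim follows from (11) as $\ell\to\infty$.

*(a)* We use the following properties of the modulation space $M^{\infty,1}(\mathbb R)$ [20], [21].

- It is a Banach algebra under pointwise products, is invariant under conjugation, and embeds in $L^\infty$.
- On functions with spectrum in a fixed bounded set, its norm is equivalent to the supremum norm.
- The dispersion operators $\mathsf D_z=e^{\jmath z\beta_2\partial_t^2/2}$ are bounded on it, uniformly for $|z|\le L$.

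The launched field therefore has norm $O(\sqrt P)$, uniformly in $n$ and in the codewords. Write (1) as

$$
E(z)=\mathsf D_zE(0)-\jmath\gamma\int_0^ze^{-\alpha z'}\,\mathsf D_{z-z'}\big(|E|^2E\big)(z')\,dz'.
$$

For small $P$, the right side is a contraction with constant $O(P)$ on a ball of radius $O(\sqrt P)$. The iterates also converge in $L^2$, so their limit is the usual solution. The first iterate starting from $\mathsf D_zE(0)$ differs from this solution by $O(P^{5/2})$ in supremum norm.

Since $q_k\in L^1$, the normalized filter output equals (2) up to a uniform error $O(P^2)$. With $q_k^z=\mathsf D_zq_k$, the coefficients are

$$
S_{k,a,b,c}^{p,l,m}=-\jmath\gamma\sqrt{\frac{P_aP_bP_c}{P_k}}\int_0^Le^{-\alpha z}\int q_k^z(t)^*\,q_a^z(t+p)\,q_b^z(t+l)\,q_c^z(t+m)^*\,dt\,dz.
$$

On a fixed band, $\mathsf D_z$ acts as convolution with a Schwartz function. Thus $|q_k^z(t)|\le C(1+|t|)^{-2}$ uniformly in $z\in[0,L]$, and the coefficients are absolutely summable.

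*(b)* Let $F^{(s)}$ and $N^{(s)}$ belong to stage $s$, with noise present at all integer times. Let $\bar F^{(s)}$ be $F^{(s)}$ with each coefficient replaced by its modulus. Define, componentwise,

$$
Q^{(0)}=0,\qquad Q^{(s)}=Q^{(s-1)}+\bar F^{(s)}(1+Q^{(s-1)})+|N^{(s)}|.
$$

By induction, $Q^{(s)}$ bounds the difference between $X$ and the output of stage $s$. By the Minkowski and Hölder inequalities, its entries have $L^r$ norm $O(P+\rho^{-1/2})$ for each finite $r$. Therefore

$$
\Big|Y-X-\sum_sF^{(s)}(X)-\sum_sN^{(s)}\Big|\le\sum_s\Big[\bar F^{(s)}(1+Q^{(s-1)})-\bar F^{(s)}(1)\Big],
$$

and the entries on the right have $L^2$ norm $O(P^2+P\rho^{-1/2})$.

The right side does not depend on the inputs. It is a shift-equivariant function of i.i.d. noise, so the time average of its square converges in $L^1$ by the ergodic theorem. The noise of the last stage serves as $N_k$ in Lemma 1. ∎

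## Appendix D: Proof of Theorem 2

Fix $\ell\ge2$ and inputs as in Definition 1. Put $A_k[i]=|X_k[i]|^2$ and

$$
\Psi_k=\sqrt{2\rho_k}\,\Theta_k=\sum_wC_{k,w}A_w .
$$

The matrices $C_{k,w}$ are real and circulant. Their eigenvalues have squared modulus $g_{k,w}$ at the $\ell$ discrete Fourier frequencies. We write $\langle\cdot\rangle_\ell$ for the average over those frequencies.

For $a\in[0,1]^\ell$ and a real standard Gaussian vector $Z$, let

$$
\mathcal I_k(a)=I\big(\Psi_k;\,{\rm diag}(\sqrt a)\,\Psi_k+Z\big).
$$

Given $X_k$, the term $F_k$ occupies one known quadrature of each symbol. Also $h(X_k)\le h(A_k)+\ell\log\pi$. Hence

$$
r_k\le\log\frac{\rho_k}e+\frac1\ell\big[h(A_k)-\mathbb E\,\mathcal I_k(A_k)\big],\tag{14}
$$

with equality for i.i.d. uniform phases independent of $A_k$. The entropies of $A_k$ and of its entries are finite and nonpositive. Define $p_k\in(0,1]$ by

$$
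\log p_k=\frac1\ell\sum_ih(A_k[i]).
$$

Let $a_k(u)$ be the vector whose $i$-th entry is the $u$-quantile of $A_k[i]$, and let $\bar a_k(u)$ be the geometric mean of its entries. Put $\mathcal U=\{1/\ell,\dots,(\ell-1)/\ell\}$. In Steps 1 and 2 we drop the index $k$.

*Step 1: Replacing random gains by quantiles.* We show that

$$
\mathbb E\,\mathcal I(A)\ge\frac1\ell\sum_{u\in\mathcal U}\mathcal I(a(u)).\tag{15}
$$

This is the greedy argument for submodular functions [22]. With $a(0)=0$, introduce the observations

$$
O_{u,i}=\sqrt{a(u)[i]-a(u-1/\ell)[i]}\;\Psi[i]+Z_{u,i},
$$

with independent standard Gaussian noises. Order them first by $u$ and then by $i$. Let $\iota_{u,i}$ be the mutual information between $\Psi$ and $O_{u,i}$ given all earlier observations. Independent Gaussian observations combine by adding their squared gains, so

$$
\sum_i\iota_{u,i}=\mathcal I(a(u))-\mathcal I(a(u-1/\ell)).
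$$

For a fixed vector $x$, the observations with $a(u)[i]\le x[i]$ carry at most $\mathcal I(x)$ about $\Psi$. Expand their information by the chain rule. Each term is at least $\iota_{u,i}$, because the observations are independent given $\Psi$. Thus

$$
\mathcal I(x)\ge\sum_{u,i}\mathbf 1\{x[i]\ge a(u)[i]\}\,\iota_{u,i}.
$$

At $x=A$, each indicator has mean $1-u$. Summation by parts gives (15).

*Step 2: A scalar inequality.* For every $b\ge0$,

$$
\frac1\ell\sum_{u\in\mathcal U}\log(1+b\,\bar a(u))\ge W(pb/e)-b/\ell.\tag{16}
$$

To see this, assume $b>0$. The derivative of a quantile function is almost everywhere the reciprocal of the density at that quantile, so $h(A[i])=\int_0^1\log a'(u)[i]\,du$. The arithmetic-geometric mean inequality applied to $\bar a'/\bar a=\frac1\ell\sum_ia'[i]/a[i]$ gives $\bar a'\ge\prod_i(a'[i])^{1/\ell}$. Hence $\int_0^1\log\bar a'\ge\log p$.

Put $y=\log(1+b\bar a)$ and $m=\int_0^1y$. The function $y$ is nonnegative and nondecreasing, with $y'=b\bar a'e^{-y}$. Therefore

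$$
\log m\ge\log\int_0^1(1-u)y'\,du\ge\int_0^1\log\big((1-u)y'\big)\,du\ge-1+\log(pb)-m.
$$

This says $m\ge W(pb/e)$. The left side of (16) is at least $\int_0^{1-1/\ell}y\ge m-b/\ell$, which proves (16).

*Step 3: Choosing the spectra.* Fix weights $\mu_k>0$, and put $v_k=p_k^2/(2\pi e)$. Over positive spectra on the discrete frequencies with $\langle s_k\rangle_\ell\le v_k$, maximize

$$
\Phi(s)=\sum_k\frac{\mu_k}2\Big\langle\log(2\pi es_k)-\frac1\ell\sum_{u\in\mathcal U}\log\big(1+\bar a_k(u)\,b_k\big)\Big\rangle_\ell .
$$

A maximizer exists, because $\Phi\to-\infty$ when any entry tends to zero. The problem is convex in $\log s$ and invariant under $\omega\mapsto-\omega$, so we may take the maximizer to be even.

The Karush–Kuhn–Tucker conditions give multipliers $\tau_w\ge0$ such that, at every discrete frequency,

$$
\sum_k\sum_{u\in\mathcal U}\frac{\mu_k}\ell\,\frac{\bar a_k(u)\,g_{k,w}\,s_w}{1+\bar a_k(u)\,b_k}+\tau_w\frac{s_w}{v_w}=\mu_w.\tag{17}
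$$

Moreover, $\tau_w=0$ unless $\langle s_w\rangle_\ell=v_w$. Let $\Lambda_w$ and $\Sigma_{k,u}$ be the real symmetric circulant matrices with spectra $s_w$ and $1+\bar a_k(u)b_k$.

*Step 4: Applying Fact 3.* As independent components, take the vectors $\xi_w=\Lambda_w^{-1/2}A_w$ and Gaussian scalars $\zeta_{k,u}[i]$ of variance $\bar a_k(u)/a_k(u)[i]$. We use two families of linear maps:

- With weight $\mu_k/\ell$, the map to $G_{k,u}=\Sigma_{k,u}^{-1/2}\big(\sqrt{\bar a_k(u)}\sum_wC_{k,w}\Lambda_w^{1/2}\xi_w+\zeta_{k,u}\big)$.
- With weight $\tau_w$, when it is positive, the map to $A_w[i]/\sqrt{v_w}=(\Lambda_w^{1/2}\xi_w)[i]/\sqrt{v_w}$, for each $i$.

Maps of the first family have orthonormal rows by the definition of $\Sigma_{k,u}$. Those of the second have unit norm, because the diagonal entries of $\Lambda_w$ equal $v_w$ when $\tau_w>0$.

By (17), the diagonal block belonging to $\xi_w$ is $\mu_wI$. The block belonging to $\zeta_{k,u}[i]$ is $\frac{\mu_k}\ell(\Sigma_{k,u}^{-1})_{ii}$, which is positive and does not depend on $i$. The definitions of $\bar a_k$ and $p_w$ give

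$$
\sum_i\tilde h(\zeta_{k,u}[i])=0,\qquad\sum_i\tilde h\big(A_w[i]/\sqrt{v_w}\big)=0.
$$

Fact 3 therefore reduces to

$$
\sum_w\mu_w\,\tilde h(\xi_w)\le\sum_{k,u}\frac{\mu_k}\ell\,\tilde h(G_{k,u}).\tag{18}
$$

On the left, $\tilde h(\xi_w)=h(A_w)-\frac12\log\det(2\pi e\Lambda_w)$. On the right, the diagonal matrix with entries $\sqrt{\bar a_k(u)/a_k(u)[i]}$ has determinant one, so

$$
\tilde h(G_{k,u})=\mathcal I_k(a_k(u))-\tfrac12\log\det\Sigma_{k,u}.
$$

Substituting these into (18) and using (14) and (15) gives

$$
\sum_k\mu_k\Big(r_k-\log\frac{\rho_k}e\Big)\le\Phi(s).
$$

*Step 5: The limit.* Bound $\Phi(s)$ using (16), and extend each $s_k$ as a step function on the cells centered at the discrete frequencies. This yields an allocation.

The functions $g_{k,w}$ are uniformly continuous, $W$ is 1-Lipschitz, and $\langle s_w\rangle\le1$. Hence

$$
\sum_k\mu_kr_k\le\sum_k\mu_kU_k+o(1)
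$$

as $\ell\to\infty$, uniformly over the inputs. By Theorem 1(i), $\sup_{\mathcal R}\mu\cdot R\le\sup_{\mathcal R_{\rm out}}\mu\cdot R$ for all positive $\mu$.

The region $\mathcal R_{\rm out}$ is bounded above. Applying this bound to $\mu+\epsilon\mathbf 1$ at a fixed point of $\mathcal R$ and letting $\epsilon\to0$ extends it to nonnegative $\mu$. The separating hyperplane theorem completes the proof. ∎

## Appendix E: Proof of Theorem 3

Average $s_k$ over the $\ell$ frequency cells, and let $\Lambda_k$ be the corresponding circulant matrix. Let $V_k$ have the law $\mathcal N(0,\Lambda_k)$ conditioned on the cube $[-p_k/2,p_k/2]^\ell$. User $k$ sends the intensities $A_k[i]=p_k/2+V_k[i]$ with i.i.d. uniform phases. The peak constraint holds, and (14) is an equality.

*Entropy.* Šidák's inequality [23] states that a centered Gaussian vector lies in a centered box with probability at least the product of the marginal probabilities. Each variance is at most $p_k^2/(2\pi e)$, so the cube has probability at least

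$$
\Pr\big\{|\mathcal N(0,1)|\le\tfrac12\sqrt{2\pi e}\big\}^\ell\ge e^{-0.04\ell}.
$$

The relative entropy $D$ of $V_k$ with respect to $\mathcal N(0,\Lambda_k)$ is thus at most $0.04\ell$. With $\theta=\frac1\ell\mathbb E[V_k^{\mathsf T}\Lambda_k^{-1}V_k]$,

$$
h(A_k)=\tfrac12\log\det(2\pi e\Lambda_k)-D-\tfrac\ell2(1-\theta).
$$

The Gaussian maximum entropy bound gives $h(A_k)\le\frac12\log\det(2\pi e\,\theta\Lambda_k)$. Hence $\theta-1-\log\theta\le0.08$, which forces $\theta>0.65$. Cell averaging does not decrease $\langle\log s_k\rangle$, so

$$
\tfrac1\ell h(A_k)\ge\tfrac12\langle\log(2\pi es_k)\rangle-0.215.
$$

*Leakage.* By the Brascamp–Lieb variance inequality [24], conditioning a Gaussian vector on a convex set does not increase its covariance. Thus ${\rm Cov}(\Psi_k)\preceq B\triangleq\sum_wC_{k,w}\Lambda_wC_{k,w}^{\mathsf T}$, and

$$
\mathbb E\,\mathcal I_k(A_k)\le\tfrac12\mathbb E\log\det\big(I+B^{1/2}{\rm diag}(A_k)B^{1/2}\big)\le\tfrac12\log\det\big(I+\tfrac{p_k}2B\big).\tag{19}
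$$

The last step uses concavity and $\mathbb EA_k[i]=p_k/2$. The spectrum of $B$ converges to $b_k$ in $L^1$ as $\ell\to\infty$. By Theorem 1(i), the tuple $(L_k)_k$ lies in $\mathcal R$.

*The gap.* Put $w=W(p_kb_k/e)$. Then

$$
1+\tfrac12p_kb_k=1+\tfrac e2we^w\le e^w\big(1+\tfrac e2w\big).
$$

Jensen's inequality gives $U_k-L_k\le0.22+\frac12\log(1+\frac e2\langle w\rangle)$. Finally, $W(x)\le\log(1+x)$, $\langle b_k\rangle\le\nu^2/(\pi e)$ and $\pi e^2>23$. A second use of Jensen's inequality gives (6). ∎

## Appendix F: Proof of Corollary 2 and Example 1

Here $g_{k,w}=\lambda|\hat c_{k,w}|^2$ with $\lambda=P^3/\sigma^2$. By (5), the quantity

$$
\Gamma(\lambda)=\frac1K\sup_{R\in\mathcal R}\sum_kR_k-\frac23\log\frac1{\chi\sigma^2}
$$

depends on $(P,\sigma)$ only through $\lambda$. It is nondecreasing, since raising $P$ enlarges the set of physical inputs and (5) does not depend on the normalization.

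For $w=W(x/e)$ we have $\log(x/2)=1+w+\log(w/2)\le3w/2$. Put $h_k=\frac12\langle\log(2\pi es_k)\rangle$, so that $h_k\le\log p_k$. Keeping only the interferer $k'$ gives

$$
U_k\le\log\frac P{2e\sigma^2}+h_k-\frac13\Big[h_k+2h_{k'}+\langle\log g_{k,k'}\rangle-\log(4\pi e)\Big].
$$

The terms $h_k$ cancel in the sum over $k$. Theorem 2 then yields $\Gamma(\lambda)\le\frac13\log\frac{\pi}{2e^2}$. Hence $\Gamma=\lim_{\lambda\to\infty}\Gamma(\lambda)$ exists and is finite, and Theorem 1 proves the corollary.

For Example 1, note that $\langle\log|1-ae^{\jmath\omega}|\rangle=0$, so $\chi=c_0$. Use uniform phases and i.i.d. intensities uniform on $[0,p]$, with $p^3\lambda c_0^2=96$. This is admissible for large $\lambda$. The intensities have entropy $\log p$, mean $p/2$ and variance $p^2/12$. By (14) and the argument for (19), $\mathcal R$ contains the symmetric tuple with rate

$$
\log\frac{Pp}{2e\sigma^2}-\frac12\Big\langle\log\big(4+|1-ae^{\jmath\omega}|^2\big)\Big\rangle\ge\frac23\log\frac1{c_0\sigma^2}+\frac13\log96-\log(2e)-\frac12\log6 .
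$$

The constant on the right exceeds $-1.068$. ∎
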